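# Second-Order Optimal δ-Correct Best-Arm Selection for Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of the arm with the largest mean, with error probability at most $\delta$, when only a bound on the $(1+\epsilon)^{th}$ moments of the arms is known. Agrawal, Juneja and Glynn showed that the optimal sample complexity on an instance $\mu$ is $(1+o(1))\log(1/\delta)/V(\mu)$, where $V(\mu)$ is the value of a max-min problem. We determine the next term. We give a $\delta$-correct algorithm whose sample complexity is at most
$$\frac{\log(1/\delta)+\frac32\log\log(1/\delta)}{V(\mu)}+O\big(\log\log\log(1/\delta)\big)$$
whenever the best arm is unique and every arm takes at least three values. On the remaining instances it keeps the earlier guarantee. We also prove that no $\delta$-correct algorithm can lower the coefficient $3/2$ on any open set of instances. This coefficient depends neither on $\epsilon$ nor on the number of arms.

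## 1 Introduction

An experimenter draws samples, one at a time, from $K\ge2$ unknown distributions, or *arms*, and must eventually name the arm with the largest mean. An algorithm is *$\delta$-correct* if it names a wrong arm with probability at most $\delta$. Its *sample complexity* is the expected number of draws, $\mathbb E_\mu(\tau_\delta)$. Throughout, $L=\log(1/\delta)$.

The leading term of the sample complexity is well understood. Following Chernoff (1959), Garivier and Kaufmann (2016) found it for single-parameter exponential families, and Degenne and Serré (2026) recently characterized it in general dominated models. Agrawal, Juneja and Glynn (2020), henceforth AJG, treated the heavy-tailed class
$$\mathcal L=\{\eta:\ \mathbb E_\eta|X|^{1+\epsilon}\le B\},$$
with $B,\epsilon>0$ known. Their main theorem gives a $\delta$-correct algorithm $\mathbf{AL_1}$ with
$$V(\mu)\,\mathbb E_\mu(\tau_\delta)\le L+o(L).\tag{1}$$
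To choose batch sizes they use the finer expression $L+4\log L$. It is obtained by sending auxiliary parameters to zero at fixed $\delta$, and the remainder in their theorem is $o(L)$.

Less is known beyond the leading term. In *learning*, there are finite-$\delta$ bounds for parametric arms, with remainders that grow like a power of $L$ (Degenne et al., 2019; Barrier et al., 2022; Poiani et al., 2025). In *sequential design*, sharper expansions exist when there are finitely many hypotheses (Keener, 1984; Lalley and Lorden, 1986; Peng and Cheng, 2026). In *sequential testing* with one stream of data, an unknown scalar parameter costs $\frac12\log L$ (Pollak, 1978), and Deep and Agrawal (2026) prove a central limit theorem for the stopping time of a test for bounded means. To our knowledge, the second-order term of the best-arm problem has not been determined for any nonparametric class.

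**Contributions.** Call an instance *regular* if its best arm is unique and each arm has at least three support points. Our main result, Theorem 4, is a $\delta$-correct algorithm which, on every regular instance, satisfies
$$V(\mu)\,\mathbb E_\mu(\tau_\delta)\le L+\tfrac32\log L+O(\log\log L).\tag{2}$$
It needs no density and no additional moment. Theorem 3 gives a matching lower bound: every open set of instances carries a probability measure under which any $\delta$-correct algorithm needs $(L+\frac32\log L-4\log\log L)/V(\mu)$ samples on most instances.

The coefficient counts dimensions. Evidence that one arm beats another is indexed by four dual variables, two for each arm. A union bound over them costs $2\log L$. Optimality of the allocation, however, imposes one relation among the four. Our stopping rule checks this relation on the data and pays only for the remaining three dimensions. The lower bound shows that those three must be paid for.

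**Roadmap.** Section 2 fixes notation and recalls the results we use from AJG. Section 3 contains the lower bound, and Section 4 the algorithm and its guarantees. The main text explains the arguments, and the appendices give the full proofs.

## 2 Background

By rescaling, we take $B=1$. Put $p=1+\epsilon$ and $f(y)=|y|^p-1$, so that $\mathcal L=\{\eta:\mathbb E_\eta f\le0\}$. Let $m(\eta)$ denote the mean of $\eta$. We give $\mathcal M=\mathcal L^K$ the topology of weak convergence.

The $s$-th draw from arm $a$ is $X_{a,s}$, and $N_a$ is the number of draws from that arm at termination. An algorithm is $\delta$-correct if, on every $\mu\in\mathcal M$ with a unique best arm, it stops and errs with probability at most $\delta$. Define
$$\mathrm{KL}^U_{\inf}(\eta,x)=\inf\{\mathrm{KL}(\eta,\kappa):\kappa\in\mathcal L,\ m(\kappa)\ge x\},$$
and define $\mathrm{KL}^L_{\inf}$ in the same way with $m(\kappa)\le x$. The reflection $y\mapsto-y$ exchanges the two functions, so each statement about one has a counterpart for the other.

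If arm 1 is best in $\mu$, write $m_a=m(\mu_a)$, $A=\mathrm{KL}^L_{\inf}(\mu_1,\cdot)$ and $D_j=\mathrm{KL}^U_{\inf}(\mu_j,\cdot)$. The constant in (1) is
$$V(\mu)=\max_{t}\ \min_{j\ne1}\ \inf_{x\in[m_j,m_1]}\{t_1A(x)+t_jD_j(x)\},$$
where $t$ ranges over probability vectors.

We use three results of AJG. The first is that $\mathbf{AL_1}$, run with a fixed batch size, is $\delta$-correct and satisfies (1). The second is that the mean is weakly continuous on $\mathcal L$. The third is the following dual formula, which extends one of Honda and Takemura (2010). For $|x|<1$,
$$\mathrm{KL}^U_{\inf}(\eta,x)=\max_{\lambda\in S(x)}\mathbb E_\eta\log g_{\lambda,x},\qquad g_{\lambda,x}(y)=1-\lambda_1(y-x)+\lambda_2f(y),\tag{3}$$
where $S(x)=\{\lambda\in[0,\infty)^2: g_{\lambda,x}\ge0\text{ on }\mathbb R\}$. We call these functions *feasible at $x$*. The set $S(x)$ is convex, compact and has nonempty interior. Evaluating at $y=1$ and $y=x$ gives $\lambda_1\le1/(1-x)$ and $\lambda_2\le1/(1-|x|^p)$.

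**Notation.** We set
$$\ell=\log L,\qquad n_0=\lceil L/\log\ell\rceil,\qquad h=n_0^{-1/2}.$$
Thus $Lh^2\sim\log\ell$, and $h\ell^C\to0$ for every fixed $C$. Estimates are asserted for large $L$. The positive constants $c,C$ may change from line to line and, unless stated otherwise, may depend on the instance.

## 3 Lower Bound

### 3.1 Structure of the Max-Min Problem

A second-order analysis needs quantitative smoothness of the KL projections.

**Lemma 1.** *Let $\eta\in\mathcal L$ have at least three support points, and let $D=\mathrm{KL}^U_{\inf}(\eta,\cdot)$. For $|x|<1$, the maximizer $\lambda(x)$ in (3) is unique, and $G=g_{\lambda(x),x}$ satisfies*
$$\mathbb E_\eta(g/G)\le1\quad\text{for all }g\text{ feasible at }x.\tag{4}$$
*The function $D$ is convex, and its derivative $D'=\lambda_1$ is locally Lipschitz. Both $D$ and $D'$ vanish on $(-1,m(\eta)]$. On $(m(\eta),1)$ both are positive, and $D'$ is locally bi-Lipschitz.*

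For a regular $\mu$ with best arm 1, define on $(m_j,m_1)$
$$U_j=A-A'D_j/D_j',\qquad q_j=A/D_j.$$
Parts (a) and (b) below parallel the description of the optimal weights in Garivier and Kaufmann (2016).

**Lemma 2.** *The functions $U_j$ and $q_j$ are decreasing and locally bi-Lipschitz. Moreover:*

*(a) There are unique $u^*>0$ and $x_j\in(m_j,m_1)$ such that $U_j(x_j)=u^*$ for all $j\neq1$ and $\sum_{j\ne1}q_j(x_j)=1$.*

*(b) The positive numbers $w_1=1/u^*$ and $w_j=-w_1A'(x_j)/D_j'(x_j)$ satisfy $w_1A(x_j)+w_jD_j(x_j)=1$. For all reals $n_1,\dots,n_K$,*
$$\sum_a n_a=\sum_{j\ne1}\frac{n_1A(x_j)+n_jD_j(x_j)}{D_j(x_j)},\qquad\text{and}\qquad\frac1{V(\mu)}=\sum_{j\ne1}\frac1{D_j(x_j)}.\tag{5}$$

*(c) Suppose $y_j\in(m_j,m_1)$ and $\max_j|U_j(y_j)-u|+|\sum_jq_j(y_j)-1|\le r$. If $r$ is small enough, then $|u-u^*|+\max_j|y_j-x_j|\le Cr$.*

The proofs are in Appendices B.1 and B.2.

### 3.2 The Second-Order Term

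An algorithm can be tuned to one particular instance. We therefore bound its cost on most instances, as in the lower bound of Rissanen (1984) for universal coding.

**Theorem 3.** *Let $\mathcal U\subset\mathcal M$ be open and nonempty. There is a probability measure $\Pi$, carried by regular instances in $\mathcal U$, such that*
$$\lim_{\delta\to0}\ \sup\ \Pi\Big\{\mu:\ V(\mu)\,\mathbb E_\mu(\tau_\delta)<L+\tfrac32\log L-4\log\log L\Big\}=0,$$
*where the supremum is over all $\delta$-correct algorithms. Consequently, for any family of $\delta$-correct algorithms, the regular instances with*
$$\limsup_{\delta\to0}\frac{V(\mu)\,\mathbb E_\mu(\tau_\delta)-L}{\log L}\ge\frac32$$
*are dense in $\mathcal M$.*

*Proof sketch.* For each $j\ne1$, we partition a family of instances into three-dimensional surfaces. All instances on one surface share the same closest alternative $\nu$ in which arm $j$ ties with arm 1. A surface contains about $L^{3/2}$ statistically distinguishable instances, and they must share the single error budget $\delta$ available at $\nu$. Appendix B.3 gives the proof.

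## 4 The Optimal Algorithm and its Guarantees

Our algorithm, $\mathbf{AL_2}$, estimates the allocation once, from a pilot sample. Pilot stages go back to Kiefer and Sacks (1963), and Jin et al. (2023) use one for best-arm identification. Our pilot is too large to discard, so the stopping rule reuses it.

To *abort* means to run $\mathbf{AL_1}$ at level $\delta/2$ on fresh samples and return its answer. We abort at once if $L<L_0$, where $L_0$ comes from Proposition 5. Ties are broken lexicographically.

### 4.1 The Sampling Rule

1. Draw $n_0$ samples from each arm, with empirical laws $\hat\mu_a$. Abort if some arm shows fewer than three distinct values, or if some sample exceeds $L^3$ in absolute value.

2. Let $\hat A_a(x)=\mathrm{KL}^L_{\inf}(\hat\mu_a,x)$ and $\hat D_a(x)=\mathrm{KL}^U_{\inf}(\hat\mu_a,x)$. Let $\hat\gamma_a(x)$ and $\hat\lambda_a(x)$ be the first coordinates of the respective dual maximizers. Put
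$$\mathcal X_{ij}=\{x\in h\mathbb Z\cap(-1,1):\ \hat A_i(x),\ \hat D_j(x),\ \hat\lambda_j(x)\ge1/\ell\}.$$
The *leader* is the first arm $i$ with $\mathcal X_{ij}\neq\emptyset$ for all $j\ne i$. Abort if there is none.

3. On $\mathcal X_{ij}$, put $\hat U_j=\hat A_i+\hat\gamma_i\hat D_j/\hat\lambda_j$ and $\hat q_j=\hat A_i/\hat D_j$. For $u\in h\mathbb Z\cap[1/\ell,L/n_0]$, let $\hat x_j(u)$ minimize $|\hat U_j(x)-u|$ over $\mathcal X_{ij}$. Let $\hat u$ minimize
$$\mathrm{res}(u)=\max_{j\ne i}|\hat U_j(\hat x_j(u))-u|+\Big|\sum_{j\ne i}\hat q_j(\hat x_j(u))-1\Big|,$$
and write $\hat x_j=\hat x_j(\hat u)$.

4. Sample the leader until it has $n=\lceil L/\hat u\rceil\ge n_0$ samples in total.

5. Sample each arm $j\ne i$ until it is eliminated by rule (8) below. Abort if it reaches $\ell L$ samples first. If all these arms are eliminated, recommend $i$.

### 4.2 The Stopping Rule

**A grid of dual variables.** For $\theta=(b,\alpha)$ with $\alpha>0$, let $v_\theta(y)=b-y+\alpha f(y)$. Its minimum over $y$ is $b-b_0(\alpha)$, where
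$$b_0(\alpha)=\max_y\{y-\alpha f(y)\}=\alpha+(\epsilon/p)(p\alpha)^{-1/\epsilon}\ge1.$$
The grid $\Theta$ has two kinds of points, both with $\alpha\in h\mathbb Z\cap[1/\ell,\ell]$:

- *edge points*, with $b=b_0(\alpha)+h^2$;
- *interior points*, with $b\in h\mathbb Z$ and $b_0(\alpha)+1/\ell\le b\le\ell$.

Thus $|\Theta|\le2\ell^2L$. For $|x|\le1$, define the positive functions
$$g^U_{\theta,x}(y)=\frac{v_\theta(y)}{b-x},\qquad g^L_{\theta,x}(y)=\frac{v_\theta(-y)}{b+x}.$$
Under a law in $\mathcal L$, the first has expectation at most 1 if the mean is at least $x$. The same holds for the second if the mean is at most $x$. When arm $j$ has $t\ge n_0$ samples, its statistic is
$$Z_x^{\theta,\theta'}(t)=\sum_{s\le n}\log g^L_{\theta,x}(X_{i,s})+\sum_{s\le t}\log g^U_{\theta',x}(X_{j,s}).\tag{6}$$

**A short list for arm $j$.** The equations in Lemma 2(a) let us forecast the KL projection of arm $j$, and the first coordinate of its optimal $\theta$:
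$$\bar d_j=\frac{\hat A_i(\hat x_j)}{1-\sum_{k\ne i,j}\hat q_k(\hat x_k)},\qquad\bar b_j=\hat x_j+\frac{\hat u-\hat A_i(\hat x_j)}{\hat\gamma_i(\hat x_j)\,\bar d_j}.\tag{7}$$
Once $i$, $\hat u$ and $\hat x_j$ are given, these forecasts use no sample from arm $j$.

For an interior point $\theta$, let
$$\phi^0_{\theta,x}=\log g^U_{\theta,x},\qquad\phi^1_{\theta,x}=(1+\log g^U_{\theta,x})\,f/v_\theta,\qquad\phi^2_{\theta,x}=(f/v_\theta)^2,$$
and let $s_k(\theta)=\mathbb E_{\hat\mu_j}\phi^k_{\theta,\hat x_j}$. Put $\rho=h\ell^2$. The list $\Theta_j$ consists of all edge points, together with the interior points $\theta=(b,\alpha)$ that satisfy one of the following:

- (i) $|s_1(\theta)|\ge1/\ell$, $\ |s_0(\theta)-\bar d_j|\le\rho$ and $|b-\bar b_j|\le\rho$;
- (ii) $|s_1(\theta)|\le\rho$ and $s_2(\theta)\ge1/\ell$.

If (7) involves a division by zero, condition (i) is taken to fail.

**Elimination.** Arm $j$ is eliminated at the first $t\ge n_0$ for which some $(\theta,\theta')\in\Theta\times\Theta_j$ satisfies
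$$Z^{\theta,\theta'}_x(t)\ge\beta+\ell\,\mathbf 1\{|x-\hat x_j|>\rho\}\qquad\text{for all }x\in[-1,1].\tag{8}$$
With $C_0$ from Proposition 5, the threshold is
$$\beta=L+\tfrac32\ell+C_0\log\ell+\log(2K).$$

### 4.3 Theoretical Guarantees

**Theorem 4.** *The algorithm $\mathbf{AL_2}$ is $\delta$-correct on $\mathcal M$. For every regular $\mu$, as $\delta\to0$,*
$$\mathbb E_\mu(\tau_\delta)\le\frac{L+\frac32\log L}{V(\mu)}+O(\log\log L).$$
*On every other instance with a unique best arm, it uses $o(L)$ samples in addition to one run of $\mathbf{AL_1}$ at level $\delta/2$, and so retains (1).*

Correctness rests on the following bound, proved in Appendix C.1.

**Proposition 5.** *There are $C_0$ and $L_0$, depending only on $\epsilon$, with the following property. For $L\ge L_0$, any threshold $\beta$, any $\nu\in\mathcal M$ and any $i\ne j$ with $m(\nu_i)\le m(\nu_j)$,*
$$\mathbb P_\nu(i\text{ is the leader and }j\text{ is eliminated})\le\ell^{C_0}L^{3/2}e^{-\beta}.$$

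**Proof of $\delta$-correctness in Theorem 4.** An error without an abort requires one of the $K-1$ suboptimal arms to lead and the best arm to be eliminated. By Proposition 5 and the choice of $\beta$, this has probability at most $\delta/2$. An error after an abort also has probability at most $\delta/2$. ∎

**Proof sketch for the sample complexity.** The pilot gives the leader its optimal number of samples up to an error of order $Lh$. The loss in (6) is quadratic in this error, and hence of order $Lh^2\sim\log\ell$. Rounding the dual variables to the grid costs the same order. Each suboptimal arm then solves a first-passage problem for a random walk, and Wald's identity with (5) gives the bound. The proof is in Appendices C.2 and C.3.

## 5 Conclusions

Under a known moment bound, the second-order term of the optimal sample complexity is $\frac32\log\log(1/\delta)/V(\mu)$, in the sense of Theorems 3 and 4. The result is asymptotic: the remainder depends on the instance, and we have not optimized $C_0$, $L_0$ or the running time. We leave open whether the remainder can be made bounded, and what the second-order term is when an arm takes at most two values.

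## Appendix A. Mathematical Background

Besides Hoeffding's inequality and Wald's two identities, we use the following results. Here $P_n$ is the empirical law of $n$ independent draws from $P$.

**Change of measure** (Kaufmann et al., 2016, Lemma 1, applied to truncations of $\tau_\delta$). Suppose $\mathbb E_\mu\tau_\delta<\infty$, and let $E\subset\{\tau_\delta<\infty\}$ be determined by the history at $\tau_\delta$. Then
$$\sum_a\mathbb E_\mu(N_a)\,\mathrm{KL}(\mu_a,\nu_a)\ge\mathbb P_\mu(E)\log\frac1{\mathbb P_\nu(E)}-\log2.\tag{9}$$

**Bernstein's inequality.** If $Pe^{c|\phi|}\le C$, then $\mathbb P(|(P_n-P)\phi|>r)\le2e^{-c'n\min(r^2,r)}$, where $c'>0$ depends only on $c$ and $C$.

**Empirical processes.** Consider a pointwise measurable VC-subgraph class of functions bounded by 1, with envelope $F$ and variances at most $\sigma^2$. Let $Y$ be the supremum of $|P_n-P|$ over the class. Then
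$$\mathbb EY\le C\sqrt{PF^2/n},\qquad\mathbb P(Y\ge2\mathbb EY+r)\le e^{-cnr^2/(\sigma^2+r)},\tag{10}$$
where $C$ depends only on the VC dimension and $c$ is universal. The first bound follows from Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). The second is Talagrand's inequality (see Bousquet, 2002).

**Overshoot** (Lorden, 1970). For a random walk with increments $\xi$ of positive mean, the overshoot over any nonnegative level has second moment at most $\frac43\mathbb E(\xi_+^3)/\mathbb E\xi$.

**Finite support** (Richter, 1957). Given a probability measure and finitely many integrable functions, some finitely supported probability measure gives these functions the same integrals.

## Appendix B. Proofs from Section 3

### B.1 Proof of Lemma 1

Any maximizer $G$ is positive $\eta$-a.s. If $g$ is feasible, then $s^{-1}\mathbb E\log(1+s(g/G-1))\le0$ for $0<s\le1/2$. Monotone convergence as $s\downarrow0$ gives (4).

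Fix a compact interval $J\subset(-1,1)$. Since $f$ is strictly convex, the functions $1,y,f$ are linearly independent on any three points. Functions feasible at a point of $J$ are at most $C(1+|y|^p)$. Hence any two of them that are positive $\eta$-a.s. satisfy
$$\mathbb E\frac{(g-\tilde g)^2}{g\tilde g}\ge c\|g-\tilde g\|^2,\tag{11}$$
where $\|\cdot\|$ is the Euclidean norm of the coefficients of $1,y,f$.

Let $G,\tilde G$ be maximizers at $x,\tilde x\in J$, with parameters $\lambda,\tilde\lambda$. The function $G/(1-\lambda_1(\tilde x-x))$ is feasible at $\tilde x$. So (4) gives $\mathbb E(G/\tilde G)\le1-\lambda_1(\tilde x-x)$. Adding the symmetric inequality and using (11),
$$c\|G-\tilde G\|^2\le\mathbb E(G/\tilde G+\tilde G/G-2)\le(\tilde\lambda_1-\lambda_1)(\tilde x-x).$$
Thus the maximizer is unique and Lipschitz on $J$. The same feasible function gives
$$D(\tilde x)\ge D(x)-\log(1-\lambda_1(\tilde x-x))\ge D(x)+\lambda_1(\tilde x-x)+c\lambda_1^2(\tilde x-x)^2.$$
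Therefore $D$ is convex with derivative $\lambda_1$, and it is locally strongly convex where $\lambda_1>0$.

For $x\le m(\eta)$, the definition gives $D(x)=0$. For $x>m(\eta)$, Pinsker's inequality and continuity of the mean on $\mathcal L$ give $D(x)>0$. Convexity then gives $D'(x)\ge D(x)/(x-m(\eta))>0$. ∎

### B.2 Proof of Lemma 2

By Lemma 1, $q_j$ has a continuous negative derivative and decreases from $\infty$ to $0$. The function $U_j$ is locally Lipschitz, and almost everywhere
$$U_j'=-A''D_j/D_j'+A'D_jD_j''/(D_j')^2.$$
This is locally bounded above by a negative constant. Since $D_j/D_j'\le x-m_j$ and $A(m_1)=A'(m_1)=0$, the function $U_j$ decreases from $A(m_j)$ to $0$.

(a) The function $Q=\sum_jq_j\circ U_j^{-1}$ is locally bi-Lipschitz and increases from $0$ to $\infty$ on $(0,\min_jA(m_j))$. Take $u^*=Q^{-1}(1)$.

(b) The identity for the weights restates $U_j(x_j)=u^*$. The first identity in (5) restates $\sum_jq_j(x_j)=1$.

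Put $T=\sum_j1/D_j(x_j)$. Applying that identity to any probability vector gives $V(\mu)T\le1$. Applying it to $w$ gives $\sum_aw_a=T$. The convex function $w_1A+w_jD_j$ has zero derivative at $x_j$, so its minimum is 1. Taking $t=w/T$ gives $V(\mu)\ge1/T$.

(c) Choose $C$ so that $Q(u^*+Cr)>1+r$ and $Q(u^*-Cr)<1-r$ for small $r>0$. If $u>u^*+(C+1)r$, then $U_j(y_j)>u^*+Cr$ for all $j$. This gives $\sum_jq_j(y_j)>1+r$, a contradiction. The other side is symmetric. The bound on $y_j$ follows because $U_j^{-1}$ is Lipschitz near $u^*$. ∎

### B.3 Proof of Theorem 3

**A base instance.** Take an instance in $\mathcal U$ and mix each arm with a small multiple of a Gaussian law having $\mathbb Ef<0$. We can do this so that the resulting $\mu$ lies in $\mathcal U$ and has distinct means. Label its best arm 1.

For $j\ne1$, write the optimal dual functions at $x=x_j$, for arms 1 and $j$, as
$$G^L(y)=1+\gamma_1(y-x)+\gamma_2f(y),\qquad G^U(y)=1-\lambda_1(y-x)+\lambda_2f(y).$$
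Each such $G$ has $\mathbb E(1/G)\le1$ under its arm, by (4). Because of the Gaussian component, $G$ has no zero. Its first parameter is positive, and nonnegativity of $G$ then makes the second positive. The maximizer is therefore interior, and
$$\mathbb E\frac{X-x}G=\mathbb E\frac fG=0,\qquad\text{whence}\qquad\mathbb E\frac1G=1.\tag{12}$$
Conversely, (12) implies optimality, by concavity. By Lemma 2(a), a change of $\mu$ that preserves (12) and the integrals of $\log G$ leaves every $x_j$ and every $G$ unchanged.

We next arrange that, for each $j\ne1$,
$$\mathbb E_{\mu_j}\big(f\log G^U/G^U\big)\ne0.\tag{13}$$
Write $G=G^U$. The function $f\log G/G$ is not in the span of $1,\ \log G,\ (y-x)/G,\ f/G$. Otherwise $(f-aG)\log G$ would lie in the span of $1,y,f$ for some $a$. But $f-aG\neq0$ because $\lambda_1>0$. So the product is asymptotic to a nonzero multiple of $y^s\log y$ as $y\to\infty$, with $s\in\{0,1,p\}$, and no member of that span behaves this way.

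The same linear independence holds on some compact interval. On it, choose a bounded function that is orthogonal in $L^2(dy)$ to the four listed functions but not to $f\log G/G$. Adding a small multiple of this signed density to $\mu_j$, if necessary, gives (13). The Gaussian component keeps the measure positive, and $\mathbb Ef<0$ persists.

Finally, apply Richter's theorem to each arm. We preserve the integrals of:

- the functions above, together with $y$ and $f$;
- the indicators of three disjoint intervals;
- finitely many bounded continuous functions that define a neighborhood inside $\mathcal U$.

This gives a finitely supported regular instance $\mu^\circ\in\mathcal U$ satisfying (12) and (13), with $\mathbb Ef<0$ on every arm.

**Coordinates.** Let $\mathcal P$ be a small neighborhood of $\mu^\circ$ in the affine space of instances with the same supports. The dual objectives are smooth and have negative definite Hessians. By the implicit function theorem, their maximizers are smooth in $(x,\mu)$, and so are $U_j$ and $q_j$. The system in Lemma 2(a) has a nonsingular Jacobian, since $U_j'<0$ and $\sum_jq_j'/U_j'>0$. Hence $x_j(\mu)$ and $u^*(\mu)$ are smooth.

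Fix $j$. For $(x,\mu)$ near $(x_j(\mu^\circ),\mu^\circ)$, use the optimal dual functions at $x$ to define
$$\nu_1=\mu_1/G^L,\qquad\nu_j=\mu_j/G^U,\qquad\nu_a=\mu_a\quad(a\ne1,j).$$
By (12), $\nu$ lies in the affine space of instances on these supports with $m(\nu_1)=m(\nu_j)$ and $\mathbb E_{\nu_1}f=\mathbb E_{\nu_j}f=0$. The map $(x,\mu)\mapsto(\nu,\gamma,\lambda)$ is a local diffeomorphism. Its inverse is $x=m(\nu_1)$, $\mu_1=G^L\nu_1$, $\mu_j=G^U\nu_j$.

We claim that, with $\nu$ and $\gamma$ fixed, $x_j(\mu)$ has a nonzero gradient in $\lambda$ at the base point. In these coordinates $D_j(x)=\mathbb E_{\nu_j}(G^U\log G^U)$, and its derivative in $\lambda_2$ is the nonzero number (13). So there is a direction in $\lambda$ along which $D_j(x)/\lambda_1$ has zero derivative and $D_j(x)$ does not.

Along this direction, $U_j(x)=A(x)+\gamma_1D_j(x)/\lambda_1$ has zero derivative and $q_j(x)$ does not. The functions $U_k,q_k$ for $k\ne1,j$ do not change. If $x_j(\mu)$ had zero derivative, then so would $u^*$ and every $x_k$. Differentiating $\sum_kq_k(x_k)=1$ would then give a contradiction. This proves the claim.

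We can thus solve $x_j(\mu)=x$ for one coordinate of $\lambda$. Let $z\in\mathbb R^3$ collect the other three coordinates of $(\gamma,\lambda)$. Then $(\nu,z)$ are smooth coordinates on $\mathcal P$ near $\mu^\circ$, and
$$\mathrm{KL}(\mu_1,\nu_1)=A(x_j),\qquad\mathrm{KL}(\mu_j,\nu_j)=D_j(x_j).\tag{14}$$
Let $\Pi$ be uniform on a closed ball around $\mu^\circ$ that lies in $\mathcal U$ and in all $K-1$ of these charts.

**Counting.** Fix a $\delta$-correct algorithm, and let $E_0$ be the event that it stops and recommends arm 1. If all means in an instance are below 1, and arm 1 is not uniquely best, then $\mathbb P(E_0)\le\delta$. To cover ties, mix the best of the other arms with a small mass at 1. Then use that $\mathbb P(E_0,\tau_\delta\le t)$ is continuous in that mass for each $t$.

There is $\pi\in(0,1)$ such that, throughout the ball, each of two changes puts arm $j$ above arm 1: moving a fraction $1-\pi$ of $\mu_1$ to $-1$, or moving that fraction of $\mu_j$ to $1$. Each change has likelihood ratio at most $1/\pi$ per draw of the changed arm. Hence
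$$\mathbb P_\mu(E_0,\ \min(N_1,N_j)<n_0)\le2\pi^{-n_0}\delta=e^{-L+o(L)}.\tag{15}$$

Put $\Lambda=L+\frac32\ell-4\log\ell$. Call $\mu$ *$j$-cheap* if $\mathbb E_\mu\tau_\delta<\infty$ and
$$A(x_j)\,\mathbb E_\mu N_1+D_j(x_j)\,\mathbb E_\mu N_j<\Lambda.$$
Fix $\nu$. Among the $j$-cheap instances in the ball with this $\nu$, choose a maximal collection $\mu^1,\dots,\mu^M$ whose probability vectors are $h\ell$-separated in the maximum norm.

Let $E_r$ be the event that $E_0$ occurs, that $N_1,N_j\ge n_0$, and that the frequencies in the first $n_0$ draws of arms 1 and $j$ are within $h\ell/3$ of $\mu^r$. These events are disjoint. By (15) and Hoeffding's inequality, $\mathbb P_{\mu^r}(E_r)\ge1-1/L$.

Now (9) and (14) give $\mathbb P_\nu(E_r)\ge ce^{-\Lambda}$. Since $\mathbb P_\nu(E_0)\le\delta$, we get $M\le Ce^{\Lambda-L}$. The $z$-coordinates of the $j$-cheap instances with this $\nu$ are covered by $M$ balls of radius $Ch\ell$. The constants are uniform in $\nu$ and in the algorithm. Fubini's theorem gives
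$$\Pi(\mu\text{ is }j\text{-cheap})\le C(h\ell)^3L^{3/2}\ell^{-4}\le C(\log\ell)^{3/2}/\ell\longrightarrow0.$$

By (5), any instance with $V(\mu)\mathbb E_\mu\tau_\delta<\Lambda$ is $j$-cheap for some $j$. This proves the first assertion. Fatou's lemma along a sequence $\delta\to0$ shows that the $\limsup$ bound holds $\Pi$-almost everywhere. Since $\mathcal U$ was arbitrary, density follows. ∎

## Appendix C. Proofs from Section 4

### C.1 Proof of Proposition 5

In this proof, constants depend only on $\epsilon$. Put $x=m(\nu_j)$.

**Tilting.** For $\theta,\theta'\in\Theta$, the measures $g^L_{\theta,x}\nu_i$ and $g^U_{\theta',x}\nu_j$ have mass at most 1. Complete each to a probability measure by adding an atom at $2L^3$. Let $\mathbb Q_{\theta,\theta'}$ be the law of the samples when these two measures replace $\nu_i$ and $\nu_j$.

Let $F$ be an event determined by the pilot, on which $i$ is the leader. For any level $\beta'$,
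$$\mathbb P_\nu\big(F,\ Z_x^{\theta,\theta'}(t)\ge\beta'\text{ for some }t\ge n_0\big)\le e^{-\beta'}\mathbb Q_{\theta,\theta'}(F).\tag{16}$$
To see this, split the event according to $n$ and the first such $t$. Each piece depends only on the pilot and the samples in (6). On those coordinates, $\mathbb Q_{\theta,\theta'}$ dominates $e^{Z}\,\mathbb P_\nu$. Summing over the disjoint pieces gives (16).

If $j$ is eliminated and $|x-\hat x_j|>\rho$, some statistic has reached $\beta+\ell$. By (16), this has probability at most $|\Theta|^2e^{-\beta-\ell}\le4\ell^4Le^{-\beta}$.

For the remaining case, let
$$F_{\theta'}=\{i\text{ is the leader},\ |x-\hat x_j|\le\rho,\ \theta'\in\Theta_j\}.$$
Since $|\Theta|\le2\ell^2L$ and $1/h\le\sqrt L$, it suffices by (16) to prove that, for each fixed $\theta$,
$$\sum_{\theta'\in\Theta}\mathbb Q_{\theta,\theta'}(F_{\theta'})\le\ell^C/h.\tag{17}$$
Edge points contribute at most $\ell/h$, so we consider interior points.

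**The tests under the tilted law.** On the convex region $\{\alpha\ge1/\ell,\ b_0(\alpha)+1/\ell\le b\le\ell\}$ we have $\alpha\le b$, and
$$\ell^{-C}(1+|y|^p)\le v_{(b,\alpha)}(y)\le\ell^C(1+|y|^p),\qquad1/\ell\le b-x\le\ell+1.$$
For the lower bound on $v$, use $v\ge|y|^p/(2\ell)$ when $|y|^\epsilon\ge2\ell$, and $v\ge1/\ell$ otherwise. It follows that, for $|y|\le L^3$, the functions $\phi^k$ are bounded by $\ell^C$ and are $\ell^C$-Lipschitz in $x$.

On this region, with $\theta'=(b,\alpha)$, define
$$\Phi_b(\alpha)=\int_{|y|\le L^3}g^U_{\theta',x}\log g^U_{\theta',x}\,d\nu_j.$$
Differentiating in $\alpha$ gives
$$\Phi_b^{(k)}(\alpha)=\int_{|y|\le L^3}\phi^k_{\theta',x}\,g^U_{\theta',x}\,d\nu_j\qquad(k=0,1,2).$$
For $k=3$ the same formula holds with $-(f/v_{\theta'})^3$ in place of $\phi^k$. So $\Phi_b$ is convex and $|\Phi_b'''|\le\ell^C$.

On $F_{\theta'}$, all pilot samples lie in $[-L^3,L^3]$. Apply Hoeffding's inequality to $\phi^k_{\theta',x}\mathbf 1\{|y|\le L^3\}$, and then replace $x$ by $\hat x_j$ using the Lipschitz bound. Outside an event of $\mathbb Q_{\theta,\theta'}$-probability at most $6e^{-\ell^2/2}$, the event $F_{\theta'}$ implies
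$$|s_k(\theta')-\Phi_b^{(k)}(\alpha)|\le\rho'\qquad(k=0,1,2),\tag{18}$$
where $\rho'=h\ell^C\ge\rho$. The exceptional events contribute $o(1)$ to (17).

**Points satisfying (ii).** Under (18), these have $|\Phi_b'|\le2\rho'$ and $\Phi_b''\ge1/(2\ell)$. Suppose $\alpha<\tilde\alpha$ both have these properties for the same $b$. Convexity and the bound on $\Phi_b'''$ give
$$4\rho'\ge\Phi_b'(\tilde\alpha)-\Phi_b'(\alpha)\ge\min(\tilde\alpha-\alpha,\ell^{-C})/(4\ell).$$
Hence $\tilde\alpha-\alpha\le16\ell\rho'$. Each $b$ therefore admits at most $\ell^C$ such grid points, and their total contribution to (17) is at most $\ell^C/h$.

**Points satisfying (i).** Under (18), these have
$$|b-\bar b_j|\le\rho,\qquad|\Phi_b(\alpha)-\bar d_j|\le2\rho',\qquad|\Phi_b'(\alpha)|\ge1/(2\ell).$$
Fix $(\bar d_j,\bar b_j)$. There are at most $3\ell^2$ choices of $b$. For each, convexity confines $\alpha$ to two intervals of length at most $8\ell\rho'$, one for each sign of $\Phi_b'$. So at most $\ell^C$ grid points qualify.

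Now fix the pilot samples of all arms other than $j$. By (7), the pair $(\bar d_j,\bar b_j)$ is then a function of $(\hat u,\hat x_j)$. There are at most $\ell/h$ values of $\hat u$, and at most $3\ell^2$ values of $\hat x_j$ within $\rho$ of $x$. Hence $\theta'$ lies in a set $\mathcal T$ of size at most $\ell^C/h$ that depends only on those other pilot samples.

Their law under $\mathbb Q_{\theta,\theta'}$ does not depend on $\theta'$. Therefore
$$\sum_{\theta'}\mathbb Q_{\theta,\theta'}(\theta'\in\mathcal T)=\mathbb E|\mathcal T|\le\ell^C/h,$$
which completes (17). ∎

### C.2 Supporting Results

The first two lemmas allow the optimal dual function to vanish inside the support of the arm.

**Lemma 6.** *Let $\eta$ and $D$ be as in Lemma 1, and let $J\subset(-1,1)$ be a compact interval. Let $\hat D(x)$ and $\hat\lambda(x)$ be the value and a maximizer of (3) for the empirical law of $n$ draws from $\eta$. Uniformly in $x\in J$ and $0<r\le1$,*
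$$\mathbb P\big(|\hat D(x)-D(x)|+|\hat\lambda(x)-\lambda(x)|>r\big)\le Ce^{-cnr^2}.$$

*Proof.* Let $G$ and $\hat G$ be the true and empirical optimal functions. We average with $G$ to obtain bounded ratios, a standard device for convex models (van de Geer, 2000). Let $\mathcal K=\{(G+g)/2:g\text{ feasible at }x\}$. For $g\in\mathcal K$, define on $\{G>0\}$
$$\psi_g=1-G/g\in[-1,1],\qquad H(g)=-\mathbb E\psi_g.$$
The function $H$ is continuous and $H(G)=0$. By (4) and (11),
$$H(g)\ge\mathbb E\frac{(g-G)^2}{gG}\ge\max\big(\tfrac12\mathbb E\psi_g^2,\ c\|g-G\|^2\big).\tag{19}$$

The empirical objective is nondecreasing along the segment from $G$ to $\hat G$. So $P_n\psi_g\ge0$ on the first half of that segment. If $H((G+\hat G)/2)>r^2$, then some $g$ in $\mathcal K_r=\{g\in\mathcal K:H(g)\le r^2\}$ has $(P_n-\eta)\psi_g\ge r^2$.

Choose $g_1,g_2\in\mathcal K_r$ to maximize the area spanned by $g_1-G$ and $g_2-G$. This area is positive because $S(x)$ has nonempty interior. By Cramer's rule, every $g\in\mathcal K_r$ satisfies $|g-G|\le|g_1-G|+|g_2-G|$ pointwise. Also, $|\psi_g|$ is within a factor 2 of $\min(1,|g-G|/G)$. Thus $4(|\psi_{g_1}|+|\psi_{g_2}|)$ is an envelope for $\{\psi_g:g\in\mathcal K_r\}$. By (19), its $L^2$ norm is at most $12r$.

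The subgraphs $\{(y,s):(1-s)g(y)>G(y)\}$ are positivity sets from a six-dimensional vector space, so their VC dimension is at most 6. When $nr^2$ exceeds a constant, (10) gives
$$\mathbb P\big(H((G+\hat G)/2)>r^2\big)\le e^{-cnr^2}.$$
With (19), this proves the bound for $\hat\lambda$. Smaller values of $nr^2$ are covered by enlarging $C$.

For the value, Bernstein's inequality applies to $P_n\log G$, because $\mathbb EG\le C$ and $\mathbb E(1/G)\le1$. It remains to bound $Y=\hat D(x)-P_n\log G\ge0$. We use the mixture argument of Agrawal, Koolen and Juneja (2021).

Average $\prod_{s\le n}(g_{\lambda,x}/G)(X_s)$ over $\lambda$ uniform on $S(x)$. By (4), this average has expectation at most 1. Restricting to $(n\hat\lambda+S(x))/(n+1)$ shows that it is at least $e^{nY-1}/(n+1)^2$. So $\mathbb P(Y>r)\le e(n+1)^2e^{-nr}$. When $nr^2\ge1$ we have $nr\ge(\sqrt n+nr^2)/2$, and this probability is at most $Ce^{-nr^2/2}$. ∎

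**Lemma 7.** *Let $\eta,D,G$ be as in Lemma 1, with $x\in(m(\eta),1)$. Put $\theta^*=(x+1/\lambda_1,\ \lambda_2/\lambda_1)$, so that $G=g^U_{\theta^*,x}$. There is $\theta\in\Theta$ with*
$$|\theta-\theta^*|\le Ch,\qquad g^U_{\theta,x}\ge cG,\qquad0\le D(x)-\mathbb E_\eta\log g^U_{\theta,x}\le Ch^2.$$
*It is an edge point if $G$ has a zero, and an interior point otherwise.*

*Proof.* Write $\theta^*=(b^*,\alpha^*)$, $v=v_{\theta^*}$ and $F(\theta)=\mathbb E\log g^U_{\theta,x}$. By (3), $F$ is maximal at $\theta^*$.

If $v$ has no zero, then $v_\theta\ge c(1+|y|^p)$ for $\theta$ near $\theta^*$. So $F$ is smooth there, with zero gradient at $\theta^*$. A nearest interior point works.

Otherwise $b^*=b_0(\alpha^*)$, and $v$ vanishes at $y^*=(p\alpha^*)^{-1/\epsilon}>0$. Put $\varphi=f-f(y^*)$. Near $y^*$ we have $v\ge c(y-y^*)^2$, and away from it $v\ge c(1+|y|^p)$. Hence $\varphi^2\le C(v+v^2)$, and (4) gives $\mathbb E(\varphi/v)^2<\infty$.

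For any small $h>0$ and $|t|\le h$, take $\theta=(b_0(\alpha^*+t)+h^2,\ \alpha^*+t)$. The function $b_0$ is smooth and convex, with $b_0'(\alpha^*)=-f(y^*)$. So
$$v_\theta=v+t\varphi+r,\qquad h^2\le r\le Ch^2.$$
The same expansion at $\alpha^*+2t$ shows that $v+2t\varphi\ge-Ch^2$, and hence $v_\theta\ge v/2-Ch^2$. Since also $v_\theta\ge h^2$, we get $v_\theta\ge cv$.

Now apply the inequality $\log\max(1+z,c)\ge z-Cz^2$, valid for all real $z$, with $z=t\varphi/v$. Expanding $\log(b-x)$ as well gives
$$0\ge F(\theta)-F(\theta^*)\ge t\Big(\mathbb E\frac\varphi v+\frac{f(y^*)}{b^*-x}\Big)-Ch^2.$$
Taking $t=\pm h$ and letting $h\to0$ shows that the bracket is zero. Finally, choose $t$ with $\alpha^*+t\in h\mathbb Z$. ∎

From now on, $\mu$ is regular with best arm 1. Let $\theta_j'$ be the grid point that Lemma 7 gives for $(\mu_j,x_j)$. Let $\theta_j$ be the point that its reflected version gives for $(\mu_1,x_j)$. Both are deterministic.

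**Lemma 8.** *There is an event $\mathcal G$, determined by the pilot, with $\mathbb P_\mu(\mathcal G^c)=O(L^{-2})$, on which arm 1 is the leader, $\theta_j'\in\Theta_j$ for all $j\ne1$, and*
$$|\hat u-u^*|+\max_j|\hat x_j-x_j|\le Ch\ell.$$
*Moreover, $\mathbb E_\mu[(\hat u-u^*)^2;\mathcal G]\le Ch^2$.*

*Proof.* The probability that an arm shows fewer than three values is exponentially small in $n_0$. By Markov's inequality, the probability of a pilot sample beyond $L^3$ is $O(L^{-2})$. We exclude both events.

*The leader.* Let $J=[\min_am_a,\ m_1]$. For $x\in J$, let $r(x)$ be the largest error among the estimates $\hat A_a,\hat D_a,\hat\gamma_a,\hat\lambda_a$ at $x$. By Lemma 6, outside an event of probability $O(h^{-1}e^{-c\ell^2})$, we have $r\le h\ell$ at all grid points of $J$ and at all the means. We exclude that event too.

Monotonicity gives $\hat D_j<1/\ell$ to the left of $m_j$, and $\hat A_i<1/\ell$ to the right of $m_i$. So $\mathcal X_{ij}\subset(m_j,m_i)$, and no arm other than 1 can lead. The set $\mathcal X_{1j}$ contains every grid point in a fixed neighborhood of $x_j$, so arm 1 does lead.

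*The allocation.* For a small constant $\zeta\in(0,1/4]$, put
$$\Delta=\max_j\ \max_{x\in h\mathbb Z\cap J}\big(r(x)-\zeta|x-x_j|\big)_+.$$
Since $n_0h^2=1$, Lemma 6 gives, for $0<s\le1/2$,
$$\mathbb P(\Delta>s)\le Ce^{-cn_0s^2}\sum_j\sum_{x\in h\mathbb Z}e^{-cn_0\zeta^2(x-x_j)^2}\le C_\zeta e^{-cn_0s^2}.$$
On our event $\Delta\le h\ell$, and the second moment of $\Delta$ on that event is $O(h^2)$.

The error $|\hat U_j-U_j|+|\hat q_j-q_j|$ is $O(h\ell^3)=o(1)$ throughout $\mathcal X_{1j}$. In a fixed neighborhood of $x_j$ it is at most $C(\Delta+\zeta|x-x_j|)$, with $C$ independent of $\zeta$.

Let $u^\circ$ be a grid point nearest to $u^*$, and let $y_j=\hat x_j(u^\circ)$. Comparison with a grid point nearest to $x_j$ gives $|\hat U_j(y_j)-u^\circ|\le C(\Delta+h)$. The global error bound then places $y_j$ near $x_j$, and the local one gives
$$|y_j-x_j|\le C(\Delta+h+\zeta|y_j-x_j|).$$
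For small $\zeta$, it follows that $|y_j-x_j|\le C(\Delta+h)$, and hence $\mathrm{res}(\hat u)\le\mathrm{res}(u^\circ)\le C(\Delta+h)$.

Now apply Lemma 2(c) to $\hat u$ and the $\hat x_j$, first with the global error bound and then with the local one. After absorbing the term in $\zeta$,
$$|\hat u-u^*|+\max_j|\hat x_j-x_j|\le C(\Delta+h).$$
This proves both numerical bounds in the lemma.

*The list.* Edge points always belong to $\Theta_j$. Suppose $\theta_j'$ is interior, and let $\theta^*=(b^*,\alpha^*)$ be the point that it approximates. Near $(\theta^*,x_j)$, the function $v_\theta$ is comparable to $1+|y|^p$. So the $\phi^k$ have uniformly bounded exponential moments under $\mu_j$, and their means are Lipschitz in $(\theta,x)$.

Apply Bernstein's inequality at each grid point within $Ch\ell$ of $x_j$. Outside a further event of probability $O(L^{-2})$,
$$s_k(\theta_j')=s_k^*+O(h\ell),\qquad\text{where }s_k^*=\mathbb E_{\mu_j}\phi^k_{\theta^*,x_j}.$$
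Here $s_0^*=D_j(x_j)$. Also $s_2^*>0$, because $f$ has only two zeros. By (7) and Lemma 2(a),
$$\bar d_j=D_j(x_j)+O(h\ell),\qquad\bar b_j=x_j+1/D_j'(x_j)+O(h\ell)=b^*+O(h\ell).$$
Thus, for large $L$, the point $\theta_j'$ satisfies (i) if $s_1^*\ne0$, and (ii) if $s_1^*=0$. ∎

### C.3 Proof of the Sample Complexity in Theorem 4

If some arm has at most two support points, the algorithm aborts after $Kn_0=o(L)$ samples. This proves the last assertion of the theorem.

Now let $\mu$ be regular. For the analysis, set $n=\lceil Lw_1\rceil$ on $\mathcal G^c$. Then $n\ge n_0$ is determined by the pilot, and Lemma 8 gives
$$|n-Lw_1|\le CLh\ell,\qquad\mathbb E(n-Lw_1)^2\le CL^2h^2.\tag{20}$$

**A random walk.** Fix $j\ne1$, and write
$$W(t)=Z_{x_j}^{\theta_j,\theta_j'}(t)=\sum_{s\le n}\xi_s+\sum_{s\le t}\xi_s'.$$
By Lemma 7, the increments have means $a=A(x_j)+O(h^2)$ and $d=D_j(x_j)+O(h^2)$. By the same lemma and (4), $\mathbb Ee^{|\xi_s|}$ and $\mathbb Ee^{|\xi'_s|}$ are bounded uniformly in $L$.

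For a constant $C_1$ chosen below, define
$$\sigma=\inf\{t\ge n_0:W(t)>\beta\},$$
$$R=\frac{C_1}L\big[(n-Lw_1)^2+(\sigma-Lw_j)^2+L^2h^2\big],$$
$$\sigma_j=\inf\{t\ge\sigma:W(t)>\beta+R\}.$$
Conditionally on the samples of the other arms, $n$ is a stopping time for arm 1. In the same sense, $\sigma$ and $\sigma_j$ are stopping times for arm $j$. So Wald's identities apply, although the pilot is reused.

**Expected passage times.** We have $na+n_0d\le(1-c)L$. Bernstein's inequality and a union bound over $n$ give $\mathbb P(W(n_0)>\beta)\le CLe^{-cL}$. Since $\mathbb EW(n_0)^4\le CL^4$, it follows that $\mathbb E(W(n_0)-\beta)_+^2=o(1)$. Lorden's bound, applied from time $n_0$, then gives $\mathbb E(W(\sigma)-\beta)^2\le C$. Wald's identity gives $\mathbb E\sigma\le CL$.

Because $w_1A(x_j)+w_jD_j(x_j)=1$,
$$d(\sigma-Lw_j)=W(\sigma)-L-a(n-Lw_1)-\sum_{s\le n}(\xi_s-a)-\sum_{s\le\sigma}(\xi_s'-d)+O(Lh^2).$$
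Both centered sums have second moment $O(L)$, by Wald's second identity. With (20), this gives $\mathbb E(\sigma-Lw_j)^2\le CL^2h^2$. Hence $\mathbb ER=O(\log\ell)$.

The value of $R$ is known at time $\sigma$. A second use of Lorden's bound gives
$$a\,\mathbb En+d\,\mathbb E\sigma_j=\mathbb EW(\sigma_j)\le\beta+\mathbb ER+C.$$
In particular $\mathbb E\sigma_j=O(L)$, and so
$$A(x_j)\,\mathbb En+D_j(x_j)\,\mathbb E\sigma_j\le\beta+O(\log\ell).\tag{21}$$

**A good event.** Fix a large constant $C_2$. Outside an event of probability $O(Le^{-c\ell^2})$, all centered partial sums of the two sequences, up to index $C_2L$, are at most $\ell\sqrt L$ in absolute value. In that case (20) gives $|\sigma-Lw_j|\le CLh\ell$, and hence $R\le\ell^3$.

The $\lfloor\sqrt L\rfloor$ increments after $\sigma$ sum to more than $\ell^3$, except with probability at most $2e^{-c\sqrt L}$. Thus there is an event $\mathcal G'\subset\mathcal G$, of probability $1-O(L^{-2})$, on which for every $j$
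$$\sigma_j-\sigma\le\sqrt L,\qquad\sigma_j\le2Lw_j<\ell L.$$

**Elimination by time $\sigma_j$.** On $\mathcal G'$, consider $Z_x=Z_x^{\theta_j,\theta_j'}(\sigma_j)$ as a function of $x$. Let $b,b'$ be the first coordinates of $\theta_j,\theta_j'$. By Lemma 7,
$$\frac1{b+x_j}=-A'(x_j)+O(h),\qquad\frac1{b'-x_j}=D_j'(x_j)+O(h).$$
Since $w_1A'(x_j)+w_jD_j'(x_j)=0$, the derivative $S$ of $Z_x$ at $x_j$ satisfies
$$|S|=\Big|\frac{\sigma_j}{b'-x_j}-\frac n{b+x_j}\Big|\le C\big(|n-Lw_1|+|\sigma-Lw_j|+Lh\big).$$
The second derivative is at least $n/(b+1)^2\ge4cL$ on $[-1,1]$. Therefore
$$Z_x\ge W(\sigma_j)-\frac{S^2}{4cL}+cL(x-x_j)^2\ge\beta+cL(x-x_j)^2,$$
once $C_1$ is large enough that $R\ge S^2/(4cL)$.

If $|x-\hat x_j|>\rho$, then $|x-x_j|\ge\rho/2$ by Lemma 8, and $cL\rho^2/4\ge\ell$. So (8) holds at $t=\sigma_j$. Since $\theta_j'\in\Theta_j$, arm $j$ is eliminated by then.

**Conclusion.** On $\mathcal G'$ there is no abort, and $\tau_\delta\le n+\sum_{j\ne1}\sigma_j$. Off $\mathcal G'$, the algorithm uses $O(\ell L)$ samples and possibly one run of $\mathbf{AL_1}$. That run uses fresh samples and has expected length $O(L)$, by (1). So the complement of $\mathcal G'$ contributes $o(1)$ to the expectation. Combining (21) with (5),
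$$\mathbb E_\mu(\tau_\delta)\le\mathbb En+\sum_{j\ne1}\mathbb E\sigma_j+o(1)\le\frac{\beta+O(\log\ell)}{V(\mu)}=\frac{L+\frac32\log L}{V(\mu)}+O(\log\log L).\qquad∎$$
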